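# SUPEREFFICIENCY BETWEEN ESTIMATION AND DATA COMPRESSION

Claude

*Autonomous unpublished manuscript*

Density estimation and data compression are the extreme cases of predicting observations $n+1,\dots,N$ from the first $n$ under Kullback–Leibler loss. For every sequence of such blocks with $N/(n+1)\to\infty$, we determine where superefficiency is possible and by exactly how much. The data are i.i.d. from a family that is compact and doubling in the Hellinger metric, with divergence at most a multiple of squared Hellinger distance. The answer is given by a dimension that depends on the horizon. For $N=n^b$ it is a countably stable form of the Assouad spectrum. Whatever is attainable is attained by Bayes' rule with one fixed prior. The proof rests on a local Kraft inequality and a converse that holds at all scales at once.

*Key words and phrases.* Superefficiency, prediction, Kraft inequality, Assouad spectrum, doubling measure.

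**1. Introduction.** Le Cam (1953) showed that an estimator can be superefficient only on a null set, and Rissanen (1984, 1986) showed the same for a code. Barron and Hengartner (1998) connected the two theorems by the chain rule, which turns superefficient estimation into superefficient compression. We ask what lies between the two problems. How does the set on which the usual risk can be beaten depend on how far ahead one predicts?

Let $X_1,X_2,\dots$ be i.i.d. with density $p_\theta$. A *predictor* for the block $(n,N)$, $0\le n<N$, is a conditional density $q$ for $X_{n+1},\dots,X_N$ given $X^n=(X_1,\dots,X_n)$. Its risk is
$$R_{n,N}(\theta,q)=\mathbb E_\theta D\big(p_\theta^{N-n}\,\big\|\,q(\cdot\mid X^n)\big).$$
Put
$$r_n=(n+1)^{-1/2},\qquad L_{n,N}=\log\frac{r_n}{r_N}=\frac12\log\frac{N+1}{n+1}.$$
In a smooth family with $k$ parameters, the usual risk is asymptotic to $kL_{n,N}$.

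DEFINITION 1. A *horizon* is a sequence of blocks $(n_i,N_i)$. It is *long* if $L_i=L_{n_i,N_i}\to\infty$. The *risk coefficient* of predictors $q_i$ for these blocks is
$$\alpha(\theta)=\limsup_{i\to\infty}\frac{R_{n_i,N_i}(\theta,q_i)}{L_i}.$$
In a family with $k$ parameters, the predictors are *superefficient* at $\theta$ if $\alpha(\theta)<k$, and *efficient* if $\alpha\le k$ everywhere.

The horizons $(i,i+1)$ and $(0,i)$ give the two definitions of Barron and Hengartner. The predictors $q_i$ need not be related to one another. We call them *Kolmogorov consistent* if they are the conditional densities of one process $Q$. Risks then add over consecutive blocks, and so increase when a block is enlarged. Bayes' rule with a fixed prior is an example.

Our main result, Theorem 5, describes all the risk coefficients that can be guaranteed at a long horizon, under the two assumptions of Section 2. The horizon determines a dimension $d$ of sets, obtained by counting $r_{N_i}$-separated points in balls of radius $r_{n_i}$. There are predictors with $\alpha\le f$ everywhere if and only if
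$$d\{\theta:f(\theta)\le t\}\le t\qquad\text{for all }t\ge0,$$
and they can then be obtained from one prior. For one-step estimation, which is not a long horizon, this gives only necessary conditions.

The method has three further consequences. First, on blocks with endpoints of the form $4^u-1$, one prior matches any collection of unrelated predictors at every $\theta$, to within $(2+o(1))\log\log N$. The constant 2 is sharp if the family has a nontrivial connected subset. Second, the construction of the prior gives a pointwise strengthening of the theorem of Vol'berg and Konyagin (1987) on doubling measures. Third, for Euclidean parameters there are explicit thresholds at the horizons $N=n(\log n)^c$. For instance, let a scalar parameter have independent binary digits with mean $p\ne1/2$. Superefficiency with positive probability is then possible exactly when $c>4/\log_2\{1/(4p(1-p))\}$.

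Section 2 proves the lower bound for a single block and discusses earlier work. Section 3 constructs the prior. Section 4 characterizes the sets of superefficiency, and Section 5 treats the horizons $n(\log n)^c$. Two technical lemmas are in the Appendix.

**2. Superefficiency on a single block.** We give the parameter set $\Theta$ the Hellinger metric, $h^2(\theta,\eta)=\int(\sqrt{p_\theta}-\sqrt{p_\eta})^2$. Balls $B(\theta,r)$ are closed. A set is *$r$-separated* if its points are at mutual distances greater than $r$. Throughout, the following hold for some constants $A\ge1$ and $s>0$.

ASSUMPTION A (Doubling). The space $(\Theta,h)$ is compact. For $r>0$ and $t\ge1$, an $r$-separated subset of a ball of radius $tr$ has at most $At^s$ points.

ASSUMPTION B (Comparable divergence). For all $\theta,\eta\in\Theta$, $D(p_\theta\|p_\eta)\le Ah^2(\theta,\eta)$.

No differentiability is required. We call the family *Euclidean of dimension $k$* if $\Theta=[0,1]^k$ and
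$$c_1\|\theta-\eta\|^2\le h^2(\theta,\eta)\le D(p_\theta\|p_\eta)\le c_2\|\theta-\eta\|^2$$
for positive constants $c_1,c_2$. Such a family satisfies both assumptions with $s=k$. The letter $C$ denotes finite positive constants that depend only on $A$ and $s$, or on $k,c_1,c_2$.

A *$(\rho,r)$-packing* is an $r$-separated set contained in a ball of radius $\rho$. For $F\subset\Theta$, let $M_F(\rho,r)$ be the largest size of a $(\rho,r)$-packing contained in $F$, with $M_\varnothing=1$. By Lemma 8, changing the radii by bounded factors changes $M_F$ by a bounded factor.

For a prior $w$, put
$$D_n(\theta,w)=D\Big(p_\theta^n\,\Big\|\int p_\eta^n\,w(d\eta)\Big).$$
By the chain rule, the Bayes predictor has risk $R_{n,N}(\theta,w)=D_N(\theta,w)-D_n(\theta,w)$. We also use a smoothed version of the mass of a ball,
$$W(\theta,r)=\int\psi\big(h(\theta,\eta)/r\big)\,w(d\eta),\qquad\psi(t)=(1+t)^{-s-2}.$$
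Lemma 9 shows that, for all $\theta$, $w$, $n\ge0$ and $t>0$,
$$-\log W(\theta,r_n)-C\ \le\ D_n(\theta,w)\ \le\ -\log w\big(B(\theta,tr_n)\big)+At^2.\tag{1}$$

PROPOSITION 1 (Local Kraft inequality). *Under Assumptions A and B, every predictor $q$ for the block $(n,N)$ and every $(r_n,r_N)$-packing $S$ satisfy*
$$\sum_{\eta\in S}e^{-R_{n,N}(\eta,q)}\le C.$$

PROOF. Write $R(\eta)$ for the risk and $\Sigma$ for the sum. We may discard the points of infinite risk and assume that some points remain. Let $w(\eta)=e^{-R(\eta)}/\Sigma$ on $S$.

Suppose that $S\subset B(\theta,r_n)$. Let $Q$ be the distribution under which $X^n$ has density $p_\theta^n$ and the block has conditional density $q$. For $\eta\in S$,
$$D(p_\eta^N\|Q)=nD(p_\eta\|p_\theta)+R(\eta)\le A+R(\eta).$$
The mixture minimizes the $w$-average divergence, so (1) gives
$$A+\sum_S w(\eta)R(\eta)\ge\sum_Sw(\eta)D_N(\eta,w)\ge-\sum_Sw(\eta)\log W(\eta,r_N)-C.$$
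Substitute $R=-\log w-\log\Sigma$ and apply Jensen's inequality:
$$\log\Sigma\le C+\sum_Sw(\eta)\log\frac{W(\eta,r_N)}{w(\eta)}\le C+\log\sum_SW(\eta,r_N).$$
The last sum is at most $\max_y\sum_{\eta\in S}\psi(h(\eta,y)/r_N)$. This is bounded by Assumption A and Lemma 8(ii). □

In a Euclidean family, $\Theta$ is covered by $Cr_n^{-k}$ balls of radius $r_n$. Any set $F$ is therefore covered by $Cr_n^{-k}M_F(r_n,r_N)$ balls of radius $r_N$. Applying this to a level set of the risk gives the block form of Rissanen's bound,
$$\operatorname{Volume}\{\theta:R_{n,N}(\theta,q)\le kL_{n,N}-x\}\le Ce^{-x}.\tag{2}$$
Thus the set of superefficiency is null at every long horizon. The differences between horizons concern which null sets occur.

Several lines of earlier work bear on this question. For compression, Merhav and Feder (1995) bound the exceptional set under a least favorable prior, and Haussler and Opper (1997) bound the redundancy through metric entropy and the prior mass of Hellinger neighborhoods. Packing dimension can be described by local dimensions of measures [Tricot (1982)] or by betting on digits [Athreya, Hitchcock, Lutz and Mayordomo (2007)]. The case $n_i=0$ of Theorem 5 is in substance a combination of these ideas.

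Block prediction is studied by Liang and Barron (2004), Sweeting, Datta and Ghosh (2006) and Bondaschi and Gastpar (2024). Their concern is the minimax risk or the choice of prior in invariant or smooth models. Vovk (2009) reviews the history of superefficiency and proves that the exceptional set is countable when efficiency is measured by tail probabilities.

For finite alphabets and arbitrary processes, Ryabko (2020) shows that a Bayes mixture can match the cumulative risk of a given predictor to within $O(\log N)$. An error of that size would hide all the constants sought here. The penalty in our Theorem 2 has the form familiar from switching between experts, and we borrow the idea of switching from Herbster and Warmuth (1998), van Erven, Grünwald and de Rooij (2012) and Adamskiy, Koolen, Chernov and Vovk (2016). Their forecasters switch as the data arrive. Here the switches are made across scales of the parameter space, and they produce an ordinary prior for i.i.d. data.

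**3. One prior for all blocks.** Let $m_u=4^u-1$, so that $r_{m_u}=2^{-u}$. For integers $0\le u<v$, write $[u,v]$ for the *grid block* $(m_u,m_v)$ and $R_{[u,v]}$ for the risk on it. The next theorem is a converse to Proposition 1 on all grid blocks at once.

THEOREM 2. *Let Assumptions A and B hold. For $0\le u<v$, let $g_{u,v}:\Theta\to[0,\infty]$ satisfy*
$$\sum_{\eta\in S}e^{-g_{u,v}(\eta)}\le1\quad\text{for every }(2^{-u},2^{-v})\text{-packing }S.\tag{3}$$
*Let $\delta_{u,v}\ge0$ be weights with $\delta_u=\sum_{v>u}\delta_{u,v}\le1/2$ for each $u$. Then there is a prior $w$ such that, for all $\theta$ and all $u<v$,*
$$R_{[u,v]}(\theta,w)\le g_{u,v}(\theta)+\log\frac1{\delta_{u,v}}+2\sum_{u<j<v}\delta_j+C.\tag{4}$$

REMARK 1. Every block lies in a grid block whose two radii differ from its own by factors of at most 2. Take the weight of that grid block to be $1/2$ and the other weights to be 0. By Lemma 8(i), the local Kraft inequality then characterizes the attainable risk bounds on a single block, up to an additive constant. In particular, the minimax risk on any nonempty set $F$ is $\log M_F(r_n,r_N)+O(1)$.

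REMARK 2. One cannot in general combine priors by averaging them. In a Euclidean family with $k=1$, average the uniform prior with a point mass at 0. By (1), the risk on the block $(n,n^2)$ at $\theta=r_n$ is $\log n+O(1)$, which is twice that of the uniform prior.

PROOF OF THEOREM 2. The prior will be the law of the limit of a random walk on $\Theta$. Write $\psi_u(x,y)=\psi(2^uh(x,y))$.

We first turn the functions $g_{u,v}$ into measures. Let $Y_v$ be a maximal $2^{-v}$-separated subset of $\Theta$. For a constant $c_0>0$, let $\mu_{u,v}$ give to each $y\in Y_v$ the mass
$$c_0\sup\{e^{-g_{u,v}(\eta)}:h(\eta,y)\le2^{-v}\}.$$
By Lemma 8(i), $Y_v\cap B(x,2^{-u})$ is a union of at most $C$ sets that are $(2^{-u-1},3\cdot2^{-v})$-packings. Moving each point of such a set by at most $2^{-v}$ gives a $(2^{-u},2^{-v})$-packing. Hence (3) implies $\mu_{u,v}(B(x,2^{-u}))\le Cc_0$. Covering a larger ball by balls of radius $2^{-u}$ gives
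$$\mu_{u,v}\big(B(x,t2^{-u})\big)\le Cc_0t^s,\qquad t\ge1.\tag{5}$$
By Lemma 8(ii) we can fix $c_0$, depending only on $A$ and $s$, so that
$$\int\big(1+2^uh(x,y)\big)\psi_u(x,y)\,\mu_{u,v}(dy)\le1\quad\text{for all }x,u,v.\tag{6}$$

Put $\mu_u=\sum_{v>u}\delta_{u,v}\mu_{u,v}$. Start a Markov chain at any point $\xi_0$. Given $\xi_u=x$, draw $\xi_{u+1}$ from the subprobability measure $\psi_u(x,y)\mu_u(dy)$, and with the remaining probability set $\xi_{u+1}=x$. By (6), step $u$ is a jump with probability at most $\delta_u$, and its expected length is at most $2^{-u}\delta_u$. The chain therefore converges almost surely to a point $\xi_\infty$, and
$$\mathbb E\big[h(\xi_v,\xi_\infty)\mid\xi_v\big]\le2^{-v}.\tag{7}$$
Let $w$ be the law of $\xi_\infty$.

Fix $\theta$ and $u<v$. Put $\varphi(x)=\psi_u(\theta,x)$ and $Z=\mathbb E\varphi(\xi_u)>0$. We bound the prior mass near $\theta$ at both scales in terms of $Z$, which will then cancel.

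For the fine scale, choose $y\in Y_v$ within $2^{-v}$ of $\theta$. Then $\psi_u(x,y)\ge2^{-s-2}\varphi(x)$ for all $x$, so
$$\mathbb P(\xi_{u+1}=y)\ge2^{-s-2}c_0\,Z\,\delta_{u,v}\,e^{-g_{u,v}(\theta)}.$$
The chain then stays at $y$ until time $v$ with probability at least $\prod_{u<j<v}(1-\delta_j)$. By (7) and Markov's inequality, it then ends within $2\cdot2^{-v}$ of $y$ with probability at least $1/2$. Since $1-\delta_j\ge e^{-2\delta_j}$,
$$w\big(B(\theta,3\cdot2^{-v})\big)\ge C^{-1}Z\,\delta_{u,v}\exp\Big\{-g_{u,v}(\theta)-2\sum_{u<j<v}\delta_j\Big\}.\tag{8}$$

For the coarse scale, we claim that
$$\mathbb E\big[\varphi(\xi_{j+1})\mid\xi_j=x\big]\le(1+C2^{u-j})\varphi(x),\qquad j\ge u.\tag{9}$$
The left side minus $\varphi(x)$ equals $\int(\varphi(y)-\varphi(x))\psi_j(x,y)\mu_j(dy)$. Let $T=2^{-u}+h(\theta,x)$, so that $\varphi(x)=(2^uT)^{-s-2}$. If $h(x,y)\le T/2$, then
$$\frac{\varphi(y)}{\varphi(x)}\le\Big(1-\frac{h(x,y)}T\Big)^{-s-2}\le1+C2^uh(x,y).$$
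By (6), these $y$ contribute at most $C2^{u-j}\varphi(x)$ to the integral. If $h(x,y)>T/2$, then
$$\psi_j(x,y)\le(2^{j-1}T)^{-s-2}=2^{s+2}\,2^{-(s+2)(j-u)}\varphi(x).$$
By (5), $\mu_j(B(\theta,t2^{-u}))\le C2^{s(j-u)}t^s$ for $t\ge1$, so Lemma 8(ii) gives $\int\varphi\,d\mu_j\le C2^{s(j-u)}$. These $y$ therefore contribute at most $C4^{u-j}\varphi(x)$. This proves (9).

The product of the factors in (9) is bounded, and $\varphi$ is bounded and continuous. Hence $W(\theta,2^{-u})=\mathbb E\varphi(\xi_\infty)\le CZ$. Together with (8), this gives
$$\log\frac{W(\theta,2^{-u})}{w(B(\theta,3\cdot2^{-v}))}\le g_{u,v}(\theta)+\log\frac1{\delta_{u,v}}+2\sum_{u<j<v}\delta_j+C.\tag{10}$$
To obtain (4), apply the upper bound in (1) at $m_v$ with $t=3$, and the lower bound at $m_u$. □

The proof of (10) used only Assumption A, so it yields a statement about metric spaces. Let $M(\theta;\rho,r)$ be the largest size of an $r$-separated subset of $B(\theta,\rho)$.

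COROLLARY 3. *Let $(\Theta,h)$ be any metric space of diameter at most 2 that satisfies Assumption A. For each $\varepsilon\in(0,1]$ there is a probability measure $w$ such that*
$$\frac{w(B(\theta,\rho))}{w(B(\theta,r))}\le C_\varepsilon\Big(\frac\rho r\Big)^{\varepsilon}M(\theta;\rho,r)\qquad\text{for all }\theta\text{ and }0<r\le\rho\le2.$$

REMARK. Replacing $M(\theta;\rho,r)$ by its upper bound $A(\rho/r)^s$ gives the theorem of Vol'berg and Konyagin (1987). Falconer, Fraser and Käenmäki (2023) prove a counterpart of that theorem for box dimension. The measure in Corollary 3 adapts to the packing number at each point and each pair of scales.

PROOF OF COROLLARY 3. Take $g_{u,v}(\theta)=\log M(\theta;2^{1-u},2^{-v})$. A $(2^{-u},2^{-v})$-packing $S$ lies within $2^{1-u}$ of each of its points, so every term in (3) is at most $1/|S|$. Take $\delta_{u,v}=\varepsilon/\{8(v-u)(v-u+1)\}$, so that $\delta_u=\varepsilon/8$.

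Given $\rho$ and $r$, let $u$ and $v$ be the least integers with $2^{1-u}\le\rho$ and $2^{2-v}\le r$. Then $0\le u<v$, $\rho\le4\cdot2^{-u}$ and $r\le8\cdot2^{-v}$. It follows that $w(B(\theta,\rho))\le CW(\theta,2^{-u})$ and, by Lemma 8(i), that $g_{u,v}(\theta)\le\log M(\theta;\rho,r)+C$. The other terms on the right of (10) total at most $\varepsilon\log(\rho/r)+C_\varepsilon$. □

Barron and Hengartner make their codes Kolmogorov consistent at a cost of $3\log\log n$. For prediction on all grid blocks, the cost of consistency can be found exactly to first order. Note that $\log v=\log\log m_v+O(1)$.

THEOREM 4. *Let Assumptions A and B hold.*

(i) *For arbitrary predictors $q_{u,v}$ on the grid blocks, there is a prior $w$ such that, for all $\theta$ and all $u<v$,*
$$R_{[u,v]}(\theta,w)\le R_{[u,v]}(\theta,q_{u,v})+2\log v+2\log\log(v+1)+C.$$

(ii) *Suppose that $\Theta$ has a connected subset with more than one point. Then there are predictors $q_{u,v}$ with the following property. For every Kolmogorov consistent $Q$ and every large power of two $V$, some $\theta$ and some $u<v$ with $V/2<v\le V$ satisfy*
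$$R_{[u,v]}(\theta,Q)\ge R_{[u,v]}(\theta,q_{u,v})+2\log V-2\log\log V-C.$$

PROOF. For (i), Proposition 1 allows us to take $g_{u,v}=R_{[u,v]}(\cdot,q_{u,v})+C$ in Theorem 2. Take $\delta_{u,v}$ proportional to $\{v\log(v+1)\}^{-2}$, with total $1/2$ over all pairs $u<v$.

For (ii), fix $\theta_0$ in the connected subset. For each large power of two $V$, and for $1\le u\le V/4$ and $V/2<v\le V$, connectedness provides a point $\theta_{u,v}$ with
$$h(\theta_0,\theta_{u,v})=2^{-u}v/V^2.$$
Let $q_{u,v}$ predict with $p_{\theta_{u,v}}$, and let $q_{0,V}$ predict with $p_{\theta_0}$. Different values of $V$ use different blocks, and the remaining predictors are arbitrary. Each specified predictor has risk 0 at its own point. For fixed $V$, let $\Delta$ be the largest risk of $Q$ on one of these blocks at the corresponding point. We must bound $\Delta$ from below, and may assume that $\Delta\le2\log V$.

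Let $b=\lceil3\log_2V\rceil$. The blocks $[u,u+b]$ with $u=1,1+b,\dots$ and $u\le V/4$ are disjoint and lie in $[0,V/2]$. There are at least $V/(4b)$ of them. Since the risks of $Q$ add, one of them satisfies
$$R_{[u,u+b]}(\theta_0,Q)\le4b\Delta/V\le C(\log V)^2/V.\tag{11}$$
Fix this $u$ and put $n=m_u$. The block has at least $4^uV^6/2$ observations, and the points $\theta_0$ and $\theta_{u,v}$ are at mutual distances at least $2^{-u}V^{-2}$. Maximum likelihood among these points, based on this block alone, therefore has error probabilities at most $Ve^{-V^2/4}\le1/V$. Let $E_0$ and $E_v$ be its decision regions, and put $Q_v=Q(E_v\mid X^n)$.

The risk of $Q$ on $[u,u+b]$ at $\theta_{u,v}$ is at most $\Delta$. Applying the inequality $D(P\|P')\ge P(E)\log(1/P'(E))-\log2$ conditionally on $X^n$, we get
$$\mathbb E_{\theta_{u,v}}\log(1/Q_v)\le\frac{\Delta+\log2}{1-1/V}\le\Delta+C.$$
The laws of $X^n$ under $\theta_0$ and $\theta_{u,v}$ are within $\sqrt n\,h(\theta_0,\theta_{u,v})\le1/V$ in total variation. Hence
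$$\mathbb E_{\theta_0}\min\{\log(1/Q_v),\,3\log V\}\le\Delta+C.$$
Jensen's inequality gives $\mathbb E_{\theta_0}\max\{Q_v,V^{-3}\}\ge e^{-\Delta}/C$. Since $e^{-\Delta}\ge V^{-2}$, it follows for large $V$ that $\mathbb E_{\theta_0}Q_v\ge e^{-\Delta}/C$. Summing over $v$,
$$\mathbb E_{\theta_0}Q(E_0^c\mid X^n)\ge Ve^{-\Delta}/C.$$
On the other hand, $P'(E)\le2P(E)+2D(P\|P')$ for any event $E$, because divergence dominates squared Hellinger distance. By (11), the same expectation is at most $C(\log V)^2/V$. Thus $e^\Delta\ge V^2/\{C(\log V)^2\}$. □

**4. The sets of superefficiency.** Fix a long horizon $(n_i,N_i)$.

DEFINITION 2. For subsets $F$ and $E$ of $\Theta$, put
$$\bar d(F)=\limsup_{i\to\infty}\frac{\log M_F(r_{n_i},r_{N_i})}{L_i},\qquad d(E)=\inf\Big\{\sup_l\bar d(F_l):E\subset\bigcup_{l=1}^\infty F_l\Big\}.$$

For compression, $\bar d$ is upper box dimension and $d$ is packing dimension. For the horizon $(n,\lceil n^b\rceil)$ with $b>1$, $\bar d$ is the Assouad spectrum of Fraser and Yu (2018) at the argument $1/b$. Other horizons give dimensions of the kind studied by García, Hare and Mendivil (2021). The passage from $\bar d$ to $d$ is the usual way of making a dimension countably stable; Balka and Peres (2017) use it for Assouad dimension.

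THEOREM 5. *Let Assumptions A and B hold, and let the horizon be long. For any function $f:\Theta\to[0,\infty]$, the following are equivalent.*

(a) *Some sequence of predictors has $\alpha(\theta)\le f(\theta)$ for all $\theta$.*

(b) *The Bayes predictors of some fixed prior have $\alpha(\theta)\le f(\theta)$ for all $\theta$.*

(c) *For every finite $t\ge0$, $d\{\theta:f(\theta)\le t\}\le t$.*

REMARK 1. Taking $f$ constant on $E$ and infinite elsewhere shows that, for every nonempty set $E$,
$$\min_{\{q_i\}}\ \sup_{\theta\in E}\alpha(\theta)=d(E).$$

REMARK 2. In a Euclidean family, some predictors are superefficient throughout $E$ if and only if $E$ is covered by countably many sets $F_l$ with $\bar d(F_l)<k$. They may then be taken to be both Bayes and efficient. Necessity follows from (c) with $f=\alpha$. For sufficiency, adjoin $F_0=\Theta$, which has $\bar d(F_0)=k$, and take $f(\theta)=\inf\{\bar d(F_l):\theta\in F_l\}$.

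REMARK 3. Suppose that density estimators satisfy $\limsup_n2n\,\mathbb E_\theta D(p_\theta\|\hat p_n)\le t$ on $E$. Used in succession, they have $\alpha\le t$ on $E$ at every horizon with $n_i\to\infty$. Hence $d(E)\le t$ at every such horizon that is long.

PROOF OF THEOREM 5. Clearly (b) implies (a). Assume (a) and let $t'>t$. The sets
$$F_l=\{\theta:R_{n_i,N_i}(\theta,q_i)\le t'L_i\text{ for all }i\ge l\}$$
cover $\{f\le t\}$. Proposition 1 gives $M_{F_l}(r_{n_i},r_{N_i})\le Ce^{t'L_i}$ for $i\ge l$. Thus $\bar d(F_l)\le t'$, and (c) follows.

Now assume (c). For each pair of rationals $0\le t<t'$, cover $\{f\le t\}$ by countably many sets with $\bar d<t'$. List all the sets so obtained as $F_1,F_2,\dots$. Then
$$\inf\{\bar d(F_l):\theta\in F_l\}\le f(\theta)\quad\text{for all }\theta,\tag{12}$$
where an empty infimum is $\infty$. Define
$$g_{u,v}(\theta)=\inf_{l:\,\theta\in F_l}\log\big\{l(l+1)M_{F_l}(2^{-u},2^{-v})\big\}.$$
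Condition (3) holds because $\sum_l1/\{l(l+1)\}=1$.

Let $[u_i,v_i]$ be the smallest grid block containing $(n_i,N_i)$. Then $(v_i-u_i)\log2=L_i+O(1)$. Put
$$\lambda_u=\min\big\{u,\ \inf\{L_i:u_i\ge u\}\big\},\qquad\delta_{u,v}=\frac1{(2+\lambda_u)(v-u)(v-u+1)}.\tag{13}$$
Since $L_i\to\infty$, the sequence $\lambda_u$ is nondecreasing and tends to infinity. Thus $\delta_u=1/(2+\lambda_u)$ decreases to 0, which gives $\sum_{u_i<j<v_i}\delta_j=o(L_i)$. Also $\lambda_{u_i}\le L_i$, so $\log(1/\delta_{u_i,v_i})=O(\log L_i)$. The prior of Theorem 2 therefore satisfies, uniformly in $\theta$,
$$R_{n_i,N_i}(\theta,w)\le R_{[u_i,v_i]}(\theta,w)\le g_{u_i,v_i}(\theta)+o(L_i).\tag{14}$$
For $\theta\in F_l$, Lemma 8(i) gives
$$g_{u_i,v_i}(\theta)\le\log M_{F_l}(r_{n_i},r_{N_i})+\log\{l(l+1)\}+C.$$
Hence $\alpha\le\bar d(F_l)$ on $F_l$, and (12) gives (b). □

EXAMPLE. Different polynomial horizons have different sets of superefficiency. Take a Euclidean family with $k=1$, and let $a>1$. Let $E_a$ consist of the numbers with a binary expansion whose digits vanish outside the places in $\bigcup_j(j!,\,a\,j!]$. Up to a bounded error, $\log_2M_{E_a}(2^{-u},2^{-v})$ is the number of free places in $(u,v]$.

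The horizon $N=\lceil n^b\rceil$ corresponds to $v=bu+O(1)$. The proportion of free places is asymptotically largest when $v$ is at the end of a free run, so
$$\bar d(E_a)=\min\Big\{1,\frac{1-1/a}{1-1/b}\Big\}.$$
Every nonempty relatively open subset of the compact set $E_a$ has this same value, and taking closures does not change $\bar d$. By Baire's theorem, $d(E_a)=\bar d(E_a)$, and if this value is 1 then $E_a$ has no countable cover by sets with $\bar d<1$.

Thus superefficiency throughout $E_a$ is possible at the horizon $n^b$ exactly when $b>a$. It is possible for compression, where the best coefficient is $1-1/a$. It is impossible for estimation, by the argument of Remark 3.

**5. Two thresholds at logarithmic horizons.** In this section the family is Euclidean and the horizon is
$$(n,N(n)),\qquad N(n)=\lceil n(\log n)^c\rceil,\quad n\ge3,\tag{15}$$
with $c>0$ fixed. For $m_{u-1}\le n\le m_u$ we have $L_{n,N(n)}=(c/2)\log u+O(1)$.

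Rissanen (1986) proved the bound for compression with a limit inferior, whereas Barron and Hengartner use a limit superior. The first result shows how much of the stronger form remains at the horizon (15).

THEOREM 6. *In a Euclidean family of dimension $k$, every Kolmogorov consistent $Q$ satisfies*
$$\liminf_{n\to\infty}\frac{R_{n,N(n)}(\theta,Q)}{L_{n,N(n)}}\ge\Big(k-\frac2c\Big)_+$$
*for Lebesgue almost every $\theta$. There is a prior whose Bayes predictors are efficient at the horizon (15) and attain equality for almost every $\theta$.*

PROOF. Let $v(u)$ be the largest $v$ with $m_v\le N(m_{u-1})$, so that $v(u)-u=(c/2)\log_2u+O(1)$. For large $u$ and $m_{u-1}\le n\le m_u$, the block $(n,N(n))$ contains $[u,v(u)]$. By (2), the set on which
$$R_{[u,v(u)]}(\theta,Q)\le t(c/2)\log u$$
has volume $O(u^{-c(k-t)/2})$. This is summable when $t<k-2/c$, and the Borel–Cantelli lemma gives the lower bound.

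For the second claim, let $z_u=\lfloor k^{-1}\log_2(u+1)\rfloor$. Let $G_u$ be the set of $\theta$ whose coordinates all have binary digit 0 in places $u+1,\dots,u+z_u$. Its intersection with a ball of radius $2^{-u}$ is covered by at most $C$ cubes of side $2^{-u-z_u}$. Hence (3) holds for
$$g_{u,v}(\theta)=k\big(v-u-z_u1_{G_u}(\theta)\big)_+\log2+C.$$
Apply Theorem 2 with the weights (13). By (14), the Bayes predictors are efficient. For $\theta\in G_u$ and $n=m_u$, their risk divided by $L_{n,N(n)}$ is at most $(k-2/c)_++o(1)$.

Define $u_1=1$ and $u_{j+1}=u_j+z_{u_j}+1$, so that $u_j=O(j\log j)$. Under Lebesgue measure the events $G_{u_j}$ are independent, with probabilities at least $1/(u_j+1)$. These have infinite sum, so almost every $\theta$ lies in infinitely many of them. □

The second result concerns a parameter drawn from a singular distribution. Fix $0<p<1$ with $p\ne1/2$. Let $\nu_p$ be the law of a number in $[0,1]$ whose binary digits are independent Bernoulli$(p)$ variables. Write $H_2$ and $D_2$ for binary entropy and divergence in bits, and put
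$$\sigma(c)=\max\{H_2(\gamma):0\le\gamma\le1,\ D_2(\gamma\|p)\le2/c\}.$$

THEOREM 7. *In a Euclidean family of dimension 1, at the horizon (15), every sequence of predictors has $\alpha(\theta)\ge\sigma(c)$ for $\nu_p$-almost every $\theta$. There is a prior whose Bayes predictors are efficient and attain equality $\nu_p$-almost everywhere. In particular, a set of superefficiency can have positive $\nu_p$-measure if and only if*
$$c>\frac4{\log_2\{1/(4p(1-p))\}}.$$

REMARK. The quantity $\sigma(c)$ is the rate at which a Bernoulli$(p)$ source can be block coded with error exponent $2/c$ [Csiszár and Körner (1981)]. It decreases to $H_2(p)$ as $c\to\infty$. It arises here from atypical runs of digits of logarithmic length, as in the law of Erdős and Rényi (1970).

PROOF OF THEOREM 7. Let $\ell_u=\lceil(c/2)\log_2u\rceil$, and fix one binary expansion for each point. Let $J_F(u)$ be the largest number of words of length $\ell_u$ that follow a given word of length $u$ at the start of the expansions of points of $F$. Since $h$ is comparable to Euclidean distance, Lemma 8(i) gives
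$$\bar d(F)=\limsup_{u\to\infty}\ell_u^{-1}\log_2J_F(u).$$

For the lower bound, by Theorem 5 it suffices to show that $F$ is $\nu_p$-null whenever $\bar d(F)<\sigma(c)$. Choose $\gamma$ with $H_2(\gamma)>\bar d(F)$ and $D_2(\gamma\|p)<2/c$. There are $2^{\ell_u(H_2(\gamma)+o(1))}$ words of length $\ell_u$ with $\lfloor\gamma\ell_u\rfloor$ ones. They are equally likely, and their total probability is $2^{-\ell_u(D_2(\gamma\|p)+o(1))}$.

For large $u$, whatever the first $u$ digits are, at least half of these words do not continue them to a point of $F$. Thus the next $\ell_u$ digits exclude membership in $F$ with conditional probability at least $u^{-\beta}$, for some $\beta<1$. Start at a large $u_1$ and put $u_{j+1}=u_j+\ell_{u_j}$, so that $u_j=O(j\log j)$. The outer measure of $F$ is at most $\prod_j(1-u_j^{-\beta})=0$.

For attainment, let $\hat\gamma_u$ be the frequency of ones in places $u+1,\dots,u+\ell_u$. For $\varepsilon>0$ and $l\ge2$, put
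$$F_{l,\varepsilon}=\{\theta:D_2(\hat\gamma_u\|p)\le2/c+\varepsilon\text{ for all }u\ge l\}.$$
By the method of types, the inequality fails at $u$ with probability at most $(\ell_u+1)u^{-1-c\varepsilon/2}$. Hence $\bigcup_lF_{l,\varepsilon}$ has full measure. Counting words by type also gives
$$\bar d(F_{l,\varepsilon})\le\max\{H_2(\gamma):D_2(\gamma\|p)\le2/c+\varepsilon\},$$
which tends to $\sigma(c)$ as $\varepsilon\to0$. Thus $E=\bigcap_j\bigcup_lF_{l,1/j}$ has full measure and $d(E)\le\sigma(c)$. Apply Theorem 5 with $f=\sigma(c)$ on $E$ and $f=1$ elsewhere.

Finally, $\sigma(c)<1$ exactly when $2/c<D_2(\tfrac12\|p)=\tfrac12\log_2\{1/(4p(1-p))\}$. □

## APPENDIX: TECHNICAL LEMMAS

LEMMA 8. *Let Assumption A hold.*

(i) *For $t\ge1$, every $(t\rho,r/t)$-packing is a union of at most $A^2t^{2s}$ sets that are $(\rho,r)$-packings.*

(ii) *If a measure $\mu$ satisfies $\mu(B(x,tr))\le Kt^s$ for all $t\ge1$, then*
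$$\int(1+h(x,y)/r)^{-s-1}\mu(dy)\le CK.$$

PROOF. A maximal $\rho$-separated subset of a ball of radius $t\rho$ gives a cover of that ball by at most $At^s$ balls of radius $\rho$. Each point of an $(r/t)$-separated set has at most $At^s-1$ other points of the set within distance $r$. Greedy coloring therefore splits the set into at most $At^s$ classes that are $r$-separated. Intersecting the classes with the balls proves (i).

For (ii), split the integral into $B(x,r)$ and the annuli $B(x,2^{j+1}r)\setminus B(x,2^jr)$, $j\ge0$. The ball contributes at most $K$, and the $j$th annulus at most $2^{s-j}K$. □

LEMMA 9. *Under Assumptions A and B, the inequalities (1) hold.*

PROOF. The upper bound is an instance of Lemma 12 of Barron and Hengartner (1998). Restricting the mixture to a set $B$ and applying Jensen's inequality gives
$$D_n(\theta,w)\le-\log w(B)+n\sup_{\eta\in B}D(p_\theta\|p_\eta).$$
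For $B=B(\theta,tr_n)$, the last term is at most $At^2$.

The lower bound is immediate for $n=0$, since $h\le\sqrt2$. For $n\ge1$ we sum square roots of prior masses, as in Walker (2004). Put $r=r_n$ and let $\{y_j\}$ be a maximal $r$-separated set. Partition $\Theta$ into Borel cells $E_j\subset B(y_j,r)$, and put $t_j=h(\theta,y_j)/r$. Then
$$w(E_j)\le(2+t_j)^{s+2}W(\theta,r).$$

For a cell of positive mass, let $f_j$ be the mixture of the densities $p_\eta^n$ under $w(\cdot\mid E_j)$. Each one-step predictive density of $f_j$ is a mixture of densities in $B(y_j,r)$. By convexity of $h^2$ it is within $r$ of $p_{y_j}$, and so at distance at least $(t_j-1)_+r$ from $p_\theta$. Integrating out $x_n,\dots,x_1$ in turn, and using $nr^2\ge1/2$, we obtain
$$\int\sqrt{p_\theta^nf_j}\le\big(1-(t_j-1)_+^2r^2/2\big)^n\le e^{-(t_j-1)_+^2/4}.$$
Jensen's inequality and subadditivity of the square root now give
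$$\begin{aligned}-D_n(\theta,w)&\le2\log\sum_j\sqrt{w(E_j)}\int\sqrt{p_\theta^nf_j}\\&\le\log W(\theta,r)+2\log\sum_j(2+t_j)^{(s+2)/2}e^{-(t_j-1)_+^2/4}.\end{aligned}$$
For $t\ge1$, at most $At^s$ of the $t_j$ are at most $t$. The last sum is therefore bounded by $C$. □
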